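# How Much Counting Does the Preservation of Semantic Properties Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Endriss showed that, under mild axioms, voting on each attack separately cannot preserve important semantic properties of argumentation frameworks unless one agent is a dictator. We ask how far this obstruction extends among anonymous rules. A rule has *order* $k$ if it uses only the number of agents supporting each set of at most $k$ attacks. It may combine these numbers in any way. We bound the least order of a unanimous and grounded rule preserving a given property, for $m$ arguments and in the worst case over the number of agents. Order 1 suffices for stable extensions. We prove that the least order is $\Theta(m)$ for complete extensions and $\Theta(m^{4/3})$ for preferred extensions. For acceptability in some extension, it is $\Theta(m)$ under the grounded semantics and $\Omega(m^{4/3})$ under the stable, preferred, and complete semantics.

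## 1 Introduction

The participants in a debate may disagree about which arguments attack which, and still reach the same conclusions. When their views are merged, those conclusions should survive. Chen and Endriss [3] showed that this is hard to guarantee. With at least five arguments, a unanimous, grounded, neutral, and independent rule that preserves argument acceptability or grounded extensions must be a dictatorship.

They point to rules that violate independence, such as distance-based rules, as an alternative. But a rule that minimises the total Hamming distance to the agents' views uses the same information as the majority rule: how many agents support each attack. As a four-argument example below shows, this information is insufficient, whatever is done with it.

We therefore let a rule also count the supporters of pairs of attacks, of triples, and so on, up to sets of size $k$, and we ask how large this *order* $k$ must be. Every anonymous and independent rule has order 1. Thus, for anonymous rules, lower bounds on the order extend the impossibilities of [3], and upper bounds show where any such extension must stop.

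The table gives the least order at which, for $m$ arguments and every number of agents, some unanimous and grounded rule preserves the property. Its first row follows from [3].

| Property | Least order |
|---|---|
| being a stable extension | $1$ |
| being the grounded extension | $\Omega(m^{2/3})$, at most $m$ |
| being a complete extension | $\Theta(m)$ |
| being a preferred extension | $\Theta(m^{4/3})$ |
| membership in the grounded extension | $\Theta(m)$ |
| membership in some stable, preferred, or complete extension | $\Omega(m^{4/3})$ |

So properties that are equally impossible to preserve under independence need different amounts of information. The main result is the tight bound for preferred extensions. The lower bounds in the table use very large groups of agents, and necessarily so. For the grounded semantics we also obtain exact bounds when the number of agents is any fixed power of two and there are enough arguments.

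Sections 2 and 3 give the definitions and Section 4 the results. Section 5 covers related work and Section 6 lists open questions. The longer proofs are in the appendix.

## 2 Abstract Argumentation

We use Dung's semantics [9]. Let $\mathit{Arg}$ be a set of $m\ge2$ arguments. An *attack-relation* is an irreflexive relation $R$ on $\mathit{Arg}$, and we write $A\to B$ for the attack $(A,B)$.

A set $\Delta\subseteq\mathit{Arg}$ *attacks* whatever one of its members attacks. It *defends* $A$ if it attacks all attackers of $A$. It is *admissible* if it attacks none of its members and defends all of them. An admissible set is

- a *complete extension* if it contains everything it defends,
- a *preferred extension* if it has no admissible proper superset, and
- a *stable extension* if it attacks everything outside itself.

Stable extensions are preferred, and preferred extensions are complete.

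Let $I_0=O_0=\emptyset$. Let $I_{j+1}$ consist of the arguments whose attackers all lie in $O_j$, and let $O_{j+1}$ consist of the arguments attacked by $I_{j+1}$. Both sequences increase. The set $I_m$ is the *grounded extension*, and it is disjoint from $O_m$.

## 3 The Model

A *profile* $\mathbf R=(R_1,\dots,R_n)$ lists the attack-relations of $n$ agents. An *aggregation rule* $F$ for $n$ agents maps every such profile to an attack-relation.

### 3.1 Axioms

As in [3], $F$ is *unanimous* if always $F(\mathbf R)\supseteq\bigcap_iR_i$, and *grounded* if always $F(\mathbf R)\subseteq\bigcup_iR_i$. It is *anonymous* if reordering the agents never changes the outcome. It is *neutral* if attacks with the same supporters in a profile are treated alike. It is *independent* if the decision on each attack depends only on that attack's supporters.

**Definition 1.** Two profiles for $n$ agents are **$k$-equivalent** if every set of at most $k$ attacks is contained in the same number of individual relations in both. A rule has **order $k$** if it gives $k$-equivalent profiles the same outcome.

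A rule of order $k$ may base its decision on one attack on the counts for all sets of at most $k$ attacks.

**Example 1.** In a first profile, two agents report $\{A\to B,\ A\to D,\ B\to C,\ D\to C\}$ and its converse. In a second, they report $\{B\to A,\ B\to C,\ A\to D,\ C\to D\}$ and its converse. In both profiles the same eight attacks have one supporter each. Yet both agents have the grounded extension $\{A,C\}$ in the first profile, and $\{B,D\}$ in the second. No rule of order 1 can respect both agreements. △

Identify relations with their 0/1 incidence vectors. We use two observations throughout.

**(O1)** If $\mathbf R$ and $\mathbf R'$ are $k$-equivalent, then $\sum_ip(R_i)=\sum_ip(R_i')$ for every real polynomial $p$ of degree at most $k$. In particular, any condition on the presence or absence of at most $k$ given attacks is met by equally many agents in both profiles.

**(O2)** Suppose two distributions, on sets of relations $\mathcal R_0$ and $\mathcal R_1$, give equal expectations to all polynomials of degree at most $k$. Then there are two $k$-equivalent profiles, one drawn from $\mathcal R_0$ and one from $\mathcal R_1$. Indeed, such pairs of distributions form a nonempty rational polytope, so we can take a rational point and clear denominators.

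**Lemma 1.** *Let $R^x$, for $x\in\{0,1\}^d$, be relations in which the presence of each attack depends on at most one bit of $x$. Then the even profile, listing the $R^x$ for $x$ of even parity, is $(d-1)$-equivalent to the corresponding odd profile.*

*Proof.* Any $d-1$ bits are uniformly distributed on either parity class. □

### 3.2 Aggregation Rules

A *selection rule of order $k$* assigns to each $k$-equivalence class a relation reported by some agent in some profile of that class. Such a rule is anonymous. For $k\ge1$ it is unanimous and grounded, since the class determines which attacks are supported by everyone and which by no one. For $k\ge2$ it is also neutral, since the class determines which attacks have the same supporters. All rules we construct are of this kind.

### 3.3 Preservation of Semantic Properties

Fix a semantics. A rule *preserves extensions* if every set that is an extension for all agents is an extension of the outcome. It *preserves acceptability* if every argument that belongs to some extension for each agent belongs to some extension of the outcome.

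**Definition 2.** The **least order** for a preservation requirement on $m$ arguments is the smallest $k$ such that, for every $n$, some unanimous and grounded rule of order $k$ meets the requirement.

When a construction needs fewer than $m$ arguments, the others are left isolated. A grounded rule keeps them isolated, and we tacitly include them in every extension.

## 4 Preservation Results

We treat acceptability first, then extensions, and finally the role of the number of agents.

### 4.1 Acceptability of an Argument

For the grounded semantics, order $m$ gives more than preservation.

**Proposition 2.** *For every $n$, there is a selection rule of order $m$ whose outcome always has the same grounded extension as one of the agents.*

*Proof.* Fix an $m$-equivalence class. Among all relations reported in its profiles, select a relation $R^*$ that lexicographically minimises
$$(|I_1|,-|O_1|,|I_2|,-|O_2|,\dots,|I_m|,-|O_m|).$$

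For each argument $A$ attacked in $R^*$, choose one attacker $w(A)$ as follows. If $A\in O_m$, choose one that enters the sequence $(I_j)$ as early as possible. Otherwise choose one that enters $(O_j)$ as late as possible, where never entering counts as latest. Then, in $R^*$:

1. if $A\notin I_{j+1}$, then $w(A)$ is defined and $w(A)\notin O_j$;
2. if $A\in O_j$, then $w(A)\in I_j$.

For $A\in O_m$, the first claim uses $I_m\cap O_m=\emptyset$.

There are at most $m$ attacks $w(A)\to A$. Hence every profile of the class has an agent whose relation $R$ contains them all. Suppose the sequences of $R$ and $R^*$ agree up to stage $j$. By (1), $I_{j+1}(R)\subseteq I_{j+1}(R^*)$, and minimality forces equality. By (2), we then have $O_{j+1}(R)\supseteq O_{j+1}(R^*)$, and minimality again forces equality. Thus $I_m(R)=I_m(R^*)$. □

**Theorem 3.** *The least order for preserving acceptability under the grounded semantics lies between $\lfloor m/2\rfloor-1$ and $m$.*

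*Proof.* The upper bound follows from Proposition 2. For the lower bound, assume $d=\lfloor m/2\rfloor-1\ge1$. Take arguments $S$, $Z$, and $A_j^v$ for $1\le j\le d$ and $v\in\{0,1\}$. Let $R^x$ consist of
$$S\to A_1^{1\oplus x_1},\qquad A_{j-1}^v\to A_j^{1\oplus v\oplus x_j}\quad(j\ge2),\qquad A_d^0\to Z.$$

By induction, the grounded extension contains $A_j^{x_1\oplus\dots\oplus x_j}$ and attacks the other argument of layer $j$. So everyone in the even profile accepts $A_d^0$, and everyone in the odd profile accepts $Z$. By Lemma 1, a preserving rule of order $d-1$ must accept both in a single outcome. By unanimity that outcome contains $A_d^0\to Z$, a contradiction. □

Theorem 1 of [3] treats all four semantics alike. The order separates the grounded semantics from the other three.

**Theorem 4.** *The least order for preserving acceptability under the stable, the preferred, or the complete semantics is $\Omega(m^{4/3})$.*

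The proof is in the appendix.

### 4.2 The Property of Being an Extension

The nomination rule, which returns $\bigcup_iR_i$, has order 1 and preserves stable extensions [3]. No constant order suffices for the other three semantics.

**Theorem 5.** *The least order for preserving grounded extensions is $\Omega(m^{2/3})$ and at most $m$. The lower bound holds even without unanimity and groundedness.*

*Proof.* The upper bound follows from Proposition 2. For the lower bound, let
$$f(x)=\bigvee_{i\le t}\ \bigwedge_{j\le t^2}\ \bigvee_{h\le t^2}x_{ijh}.$$
Sherstov [21] proved that a polynomial that is positive on $f^{-1}(1)$ and negative on $f^{-1}(0)$ has degree $\Omega(t^2)$. By the separating hyperplane theorem, there are distributions on these two sets that agree on all polynomials up to some degree $k=\Omega(t^2)$.

Take $O(t^3)$ arguments $A_i$, $B_{ij}$, and $C_h$. Let $B_{ij}$ attack $A_i$, let every $A$-argument attack every $B$-argument, and let $C_h$ attack $B_{ij}$ exactly when $x_{ijh}=1$.

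If $f(x)=0$, the grounded extension consists of the $C$-arguments. If $f(x)=1$, these defend some $A_i$, which in turn defends all $A$-arguments. The grounded extension then consists of the $C$- and $A$-arguments. By (O2), two $k$-equivalent profiles have different unanimous grounded extensions. □

**Theorem 6.** *The least order for preserving complete extensions lies between $\lfloor(m-1)/5\rfloor$ and $m$.*

*Proof.* If $\Delta$ is not complete, this is witnessed by the presence or absence of at most $m$ attacks, in one of three ways:

- an attack within $\Delta$;
- an attack on $\Delta$ by some $B\notin\Delta$, together with the absence of all attacks from $\Delta$ on $B$;
- for some $A\notin\Delta$ and for each $B\ne A$, either the absence of $B\to A$ or one attack from $\Delta$ on $B$.

By (O1), a set that is complete for all agents in one profile is therefore complete for all agents in every $m$-equivalent profile. So every selection rule of order $m$ preserves complete extensions.

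For the lower bound, assume $d=\lfloor(m-1)/5\rfloor\ge1$. Take arguments $A$, $B_j$, $C_j^v$, and $\bar C_j^v$ for $j\le d$ and $v\in\{0,1\}$. Let $R^x$ consist of the mutual attacks $C_j^v\leftrightarrow\bar C_j^v$ and the attacks $C_j^{x_j}\to B_j\to A$.

The set $\Gamma$ consisting of $A$ and all $C_j^v$ is stable in every $R^x$. For $y\in\{0,1\}^d$, the set $\Delta_y=\{C_1^{y_1},\dots,C_d^{y_d}\}$ is admissible. The only further argument it can defend is $A$, and it does so exactly when $y=x$. Hence each $\Delta_y$ is complete for all agents of the even profile or for all agents of the odd profile.

By Lemma 1, a preserving rule of order $d-1$ must return a single outcome in which $\Gamma$ and every $\Delta_y$ are complete. By unanimity and groundedness, the attackers of $A$ are exactly the $B_j$. Since $\Gamma$ defends $A$, each $B_j$ is attacked by some $C_j^{y_j}$. For this choice of $y$, the set $\Delta_y$ defends $A$, so it is not complete. □

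**Theorem 7.** *The least order for preserving preferred extensions is $\Theta(m^{4/3})$.*

Both bounds are proved in the appendix. For the upper bound, we restrict attention to the supporters of a suitable set of $O(m^{4/3})$ attacks. For these agents, admissibility can be tested by polynomials of degree $O(m^{4/3})$ with exponentially small error.

For the lower bound, each agent encodes a chain of pointers ending in one of two verdicts. Preservation forces the outcome to encode a chain with the same verdict. We construct profiles in which counts of low order cannot reveal that verdict.

### 4.3 The Number of Agents

Large lower bounds require large groups. For the grounded semantics, the following relationship is exact.

**Theorem 8.** *Every anonymous rule for $n$ agents has order $\lfloor\log_2n\rfloor+1$. Conversely, let $n=2^k$ with $k\ge1$.*

*(a) If $m\ge2n$, no rule of order $k$ preserves grounded extensions.*

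*(b) If $m\ge2k+4$, no unanimous rule of order $k$ preserves acceptability under the grounded semantics.*

*Proof.* Take two profiles that are not reorderings of each other, and consider the at most $2n$ relations whose multiplicities in them differ. Repeatedly choose an attack on which the remaining relations disagree, and keep the smaller side. After at most $\lfloor\log_22n\rfloor$ steps, exactly one relation remains. The resulting condition is met by different numbers of agents in the two profiles. By (O1), they are not $(\lfloor\log_2n\rfloor+1)$-equivalent.

For (a), take the vertices of the cube $\{0,1\}^{k+1}$ as arguments. Let $R^x$ orient every edge of the cube away from $x$. Each orientation depends on one bit of $x$, and the grounded extension is the parity class of $x$. Now apply Lemma 1. For (b), use the proof of Theorem 3 with $d=k+1$. □

The anonymous rule that returns the lexicographically first reported relation preserves everything. In cases (a) and (b), preservation thus becomes possible exactly at order $k+1$, where the counts reveal the entire profile up to the agents' names.

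## 5 Related Work

The closest work is that of Chen and Endriss [3]. Their journal article [4] extends the dictatorship theorems to further semantics, including complete and preferred extensions, still assuming independence. Those theorems also cover rules that are not anonymous, and they hold for every group size. Ours concern anonymous rules, and replace independence by a much weaker restriction.

Coste-Marquis et al. [5] introduced distance-based merging of argumentation frameworks. Delobelle et al. [6] tested particular rules, including rules based on weighted attacks, against preservation requirements. Dietrich [7] weakens independence by restricting which issues may influence a decision. A rule of order 1 is subject to no such restriction.

Classifying voting rules by the statistics they use goes back at least to Fishburn [10]. Halpern et al. [14] study what can be computed from the distribution of rankings on small sets of candidates, using a parity construction akin to Lemma 1. Ouaguenouni et al. [20] and Ge et al. [12] study related hierarchies for disagreement measures and linear utilities. To our knowledge, the corresponding question for preservation in argumentation has not been studied.

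The term *order* is borrowed from Minsky and Papert [18]. Bogdanov et al. [1] develop the connection between polynomial degree, indistinguishable distributions, and secret sharing. Our upper bound for preferred extensions follows the strategy of Klivans and Servedio [17], who eliminate wide terms and approximate the rest. The lower bound draws on pointer constructions in query complexity [13], on the removal of heavy inputs from dual witnesses (see [22]), and on the standard encoding of satisfiability in attack graphs [8].

## 6 Conclusion

For anonymous, unanimous, and grounded rules and large groups, the obstruction found by Chen and Endriss extends well beyond independence. It persists up to linear order for complete extensions and grounded acceptability, and up to order $\Theta(m^{4/3})$ for preferred extensions. In these three cases it extends no further.

Two gaps remain. The least order for grounded extensions lies between $\Omega(m^{2/3})$ and $m$. For acceptability under the other three semantics, it lies between $\Omega(m^{4/3})$ and the trivial bound $m(m-1)$. Also, our upper bounds concern information only: we do not claim that the rules are monotonic or efficiently computable.

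## Appendix: Remaining Proofs

We use three published facts.

**Fact A** [15, 2]. For $L\ge1$ and $0<\varepsilon\le1/2$, there is a real univariate polynomial $q_{L,\varepsilon}$ of degree $O(\sqrt{L\log(1/\varepsilon)})$ with value 1 at 0 and values in $[0,\varepsilon]$ at $1,\dots,L$. (Nonnegativity is obtained by squaring.)

**Fact B** [19]. Suppose a real polynomial has values in $[b_1,b_2]$ at $0,1,\dots,a$, and its derivative has absolute value at least 1 somewhere in $[0,a]$. Then its degree is at least $\sqrt{a/(1+b_2-b_1)}$.

**Fact C** [11]. There is a constant $\theta\in(0,1)$ such that, for all large $\ell$, some linear code $C\subseteq\mathbb F_2^\ell$ has dimension at least $\ell/2$, minimum distance greater than $\theta\ell$, and a parity-check matrix $H$ with $O(\ell)$ ones. (To obtain all lengths, pad low-density codes of rate above $1/2$ with zeros.)

### Proof of the Upper Bound in Theorem 7

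Let $k=cm^{4/3}$, rounded up, for a sufficiently large constant $c$. Fix a $k$-equivalence class and a profile $\mathbf R$ in it. We shall select one of the relations $R_i$. Put $L=\lceil m^{5/3}\rceil$.

*Restricting the agents.* For a set $W$ of attacks contained in some $R_i$, let $U(W)$ be the union of all $R_i\supseteq W$. Call a box $S\times T$, with $S,T\subseteq\mathit{Arg}$, *bad* if it is disjoint from $W$ and contains more than $L$ attacks of $U(W)$.

Start with $W=\emptyset$. While bad boxes exist, some attack in $U(W)$ lies in at least a fraction $L/m^2$ of them, and we add it to $W$. The new $W$ is still contained in some $R_i$, and no box becomes bad. There are at most $4^m$ boxes, so the process ends with $|W|=O(m^3/L)=O(m^{4/3})$.

Write $U=U(W)$, and call a relation $R$ *compatible* if $W\subseteq R\subseteq U$. In every profile of the class, the same number $n_W\ge1$ of agents support all of $W$. All of them are compatible, because $k\ge|W|+1$.

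*Testing admissibility.* Say that a pair $(\Gamma,O)$ of disjoint sets of arguments *holds* in $R$ if all attackers of members of $\Gamma$ lie in $O$ and $\Gamma$ attacks every member of $O$. A set $\Gamma$ is admissible exactly when some pair $(\Gamma,O)$ holds.

For each pair we construct a polynomial $p$ of degree $O(m^{4/3})$ such that, on compatible relations,
$$p\ge1\ \text{ if the pair holds},\qquad 0\le p\le4^{-m}\ \text{ otherwise}.\tag{1}$$

Let $O'$ consist of the members of $O$ not attacked by $\Gamma$ in $W$. For $B\in O'$, let $L_B=|U\cap(\Gamma\times\{B\})|$. If $W$ meets $(\mathit{Arg}\setminus O)\times\Gamma$, or if some $L_B$ is zero, the pair holds in no compatible relation and we take $p=0$.

Otherwise, the boxes $(\mathit{Arg}\setminus O)\times\Gamma$ and $\Gamma\times O'$ are both disjoint from $W$. Each therefore contains at most $L$ attacks of $U$. Let $z(R)$ count the attacks of $R\cap U$ in the first box, and let $z_B(R)$ count those in $\Gamma\times\{B\}$. Put
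$$p=q_{L,8^{-m}}(z)\prod_{B\in O'}2\bigl(1-q_{L_B,1/2}(z_B)\bigr).$$

The factor for $B$ is zero if $z_B=0$, and lies in $[1,2]$ otherwise. This gives (1). Since $\sum_BL_B\le L$, the Cauchy–Schwarz inequality bounds the degree by
$$O\Bigl(\sqrt{Lm}+\sum_B\sqrt{L_B}\Bigr)=O(\sqrt{Lm})=O(m^{4/3}).$$

*Selecting a relation.* Call a pair *rare* if it holds for at most $4^{-m}n_W$ of the compatible agents in $\mathbf R$. There are only $3^m$ pairs. Hence there is a compatible $R_i$ in which no rare pair holds, and we select it.

Suppose $\Delta$ is preferred for all agents in some profile $\mathbf R'$ of the class. As in the proof of Theorem 6, inadmissibility has a witness involving at most $m$ attacks. So $\Delta$ is admissible in $R_i$.

Now let $\Gamma\supsetneq\Delta$. No pair $(\Gamma,O)$ holds for any agent in $\mathbf R'$. Its polynomial $p$ thus sums to at most $4^{-m}n_W$ over the compatible agents of $\mathbf R'$. Applying (O1) to the product of $p$ and the variables in $W$ gives the same bound in $\mathbf R$. By (1), the pair is rare. Hence $\Gamma$ is not admissible in $R_i$, and $\Delta$ is preferred in $R_i$. □

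### Hidden Chains

Both remaining lower bounds rest on Proposition 11 below. Let $t$ be large and put $\ell=t^3$ and $d=\ell/20$. Take $C$, $H$, and $\theta$ from Fact C. Fix a prime $q\ge8/\theta$, and put $\delta=1/(2q)$ and $s=\lceil2\log_2t\rceil$.

For signed measures on a Boolean cube, write $\mu\approx_D\nu$ if they give equal integrals to all polynomials of degree less than $D$. This relation is preserved by linear combinations. It is also preserved by taking products of measures, as one sees by replacing one factor at a time.

Part (a) of the next lemma is secret sharing from a linear code, as in [16].

**Lemma 9.**

*(a) There is an $s\times\ell$ matrix $M$ over $\mathbb F_2$ such that the sets $C_\lambda=\{w\in C:Mw=\lambda\}$ are nonempty and their uniform distributions agree on every set of at most $d$ coordinates.*

*(b) There are distributions $\mu,\nu$ on the nonzero vectors of $\{0,1\}^{t^2}$ with $\mu\approx_h(1-\delta)\mathbf 0+\delta\nu$. Here $h=t/\sqrt{2+1/\delta}$, and $\mathbf 0$ is the point mass at zero.*

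*(c) There is a constant $\beta\in(0,1)$ such that, for all large $L$, some distribution on vectors in $\{0,1\}^L$ of weight at most $\theta L/4$ makes any set of at most $\beta L$ coordinates independent, each with mean $2\delta$.*

*Proof.* (a) At most $2^{\ell/2}\cdot2^{0.3\ell}$ vectors lie within distance $d$ of $C^\perp$. By a union bound, there is an $M$ for which no nonzero combination of rows is such a vector. Then no nonzero linear form in $Mw$, added to a linear form in at most $d$ coordinates of $w$, vanishes on all of $C$. So, for uniform $w\in C$, the vector $Mw$ is uniform and independent of those coordinates.

(b) Otherwise, separation of convex sets gives a polynomial $p$ of degree less than $h$ with
$$\min_{x\ne0}p(x)>(1-\delta)p(0)+\delta\max_{x\ne0}p(x).$$
Shift $p$ so that the minimum on the left is 0. Then $p(0)<0$, and we scale so that $p(0)=-1$. All other values now lie in $[0,1/\delta]$. Averaging over permutations of the coordinates gives a univariate polynomial in the weight of $x$, of degree less than $h$, which contradicts Fact B.

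(c) Choose a uniformly random affine map $z\mapsto Az+u$ from $\mathbb F_q^{\lfloor\eta L\rfloor}$ to $\mathbb F_q^L$. For each $z$, Chernoff's bound shows that $Az+u$ has more than $2L/q$ zeros with probability at most $e^{-L/(3q)}$. For a small constant $\eta$, with probability tending to 1 this happens for no $z$.

Some set of at most $\beta L$ rows of $A$ is dependent with probability at most $q^{-\lfloor\eta L\rfloor}\sum_{j\le\beta L}\binom Ljq^j$. This tends to 0 for a small constant $\beta$. Fix a map with both good properties, choose $z$ uniformly, and take the indicator vector of the zeros of $Az+u$. Its weight is at most $2L/q\le\theta L/4$. □

**Cells and labels.** A *cell* is a 0/1 matrix with $t^2$ rows and $2\ell$ columns. The columns are paired into $\ell$ *slots*. The *reading* of a cell records which columns are nonzero. A slot *shows* 0 if only its second column is nonzero, shows 1 if only its first is, and is *erased* otherwise.

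If at most $\theta\ell$ slots are erased and some $w\in C$ agrees with all bits shown, then $w$ is unique and the cell has *label* $Mw$. In all other cases its label is 0. The label depends only on the reading.

Put $g=\lfloor\beta t/3\rfloor$. We give names to $gt+2$ distinct nonzero labels:

- *pointers* $[j,i]$ of *level* $j$, for $0\le j<g$ and $1\le i\le t$;
- two *verdicts* $\mathrm{fin}_0$ and $\mathrm{fin}_1$, of level $g$.

Other labels have no level. A *board* is a tuple $X=(X_0,\dots,X_t)$ of cells. For $b\in\{0,1\}$, let $\mathcal X_b$ be the set of boards such that:

1. $X_0$ has level 0;
2. whenever a cell has label $[j,i]$, the cell $X_i$ has level $j+1$;
3. no cell has label $\mathrm{fin}_{1-b}$.

Following the pointers from $X_0$ leads to a verdict, so $\mathcal X_0\cap\mathcal X_1=\emptyset$.

**Random cells.** For a label $\lambda$ and an erasure pattern $e\in\{0,1\}^\ell$, define a distribution $K(\lambda,e)$ on cells. Choose $w\in C_\lambda$ uniformly, and then fill the slots independently. If $w_j=0$, draw slot $j$ from $\mathbf 0\otimes\mu$ when $e_j=0$, and from $\nu\otimes\mu$ when $e_j=1$. If $w_j=1$, do the same with the two columns exchanged.

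A monomial of degree less than $d$ meets fewer than $d$ slots. So Lemma 9(a) gives
$$K(\lambda,e)\approx_dK(0,e).\tag{2}$$

Let $\pi$ and $\pi'$ be the product distributions on $\{0,1\}^\ell$ with coordinate means $\delta$ and $2\delta$. Then
$$\sum_e\pi(e)K(\lambda,e)\approx_{dh}\sum_e\pi(e)K(0,e).\tag{3}$$
To see this, fix $w$. The slots are then independent, and by Lemma 9(b) each is $\approx_h\mu\otimes\mu$. The expectation of a monomial therefore depends on $w_j$ only if the monomial has degree at least $h$ in slot $j$. If its total degree is less than $dh$, there are fewer than $d$ such slots, and Lemma 9(a) applies.

Call $e$ *light* if $|e|\le\theta\ell$, and *heavy* otherwise. Let $G_\lambda$ be the mixture of the $K(\lambda,e)$ with $e$ drawn from $\pi$ conditioned on being light. It always produces label $\lambda$, and $G_\lambda\approx_dG_0$ by (2). Define
$$J(e)=\begin{cases}K(0,e)&e\text{ light},\\2^{-s}\sum_\lambda K(\lambda,e)&e\text{ heavy},\end{cases}\qquad
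V(\lambda,e)=\begin{cases}K(0,e)&e\text{ light},\\K(0,e)-K(\lambda,e)&e\text{ heavy}.\end{cases}$$

Every $J(e)$ produces only label 0, and so does $\omega=\sum_e\pi'(e)J(e)$. Pointwise, $|V(\lambda,e)|\le2^sJ(e)$. Rearranging (3) gives
$$\pi(\text{light})\,G_\lambda\approx_{dh}\sum_e\pi(e)V(\lambda,e).\tag{4}$$

The next lemma says that labelled cells in random positions can be imitated by cells that all have label 0.

**Lemma 10.** *Consider $r=t-g$ cells. Choose a sequence $I$ of $g$ distinct positions uniformly. Independently draw each cell $i\in I$ from $G_{\lambda(I,i)}$, where the labels $\lambda(I,i)$ are arbitrary, and each other cell from $\omega$. The resulting distribution is $\approx_D$ to a distribution under which all labels are 0, where $D=\min\{dh,\beta r\ell/40\}$.*

*Proof.* We have $\pi(e)/\pi'(e)=c\kappa^{|e|}$, where $c>0$ does not depend on $e$ and $\kappa=(1-2\delta)/(2-2\delta)<1/2$. For $\mathbf e=(e_1,\dots,e_r)$, put $\mathrm{wt}(I)=\sum_{i\in I}|e_i|$ and
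$$\Psi_{\mathbf e}=\sum_I\kappa^{\mathrm{wt}(I)}\bigotimes_{i\in I}V(\lambda(I,i),e_i)\otimes\bigotimes_{i\notin I}J(e_i).$$
By (4), the given distribution is $\approx_D$ to a positive multiple of $\mathbb E\,\Psi_{\mathbf e}$, where the $e_i$ are drawn independently from $\pi'$.

Fix $I$ and a monomial of degree less than $D$. Suppose the monomial has degree $j$ in a cell $i\notin I$. If $j<d$, then by (2) the expectation of that part under $J(e_i)$ equals its expectation under $K(0,e_i)$, which depends on at most $j$ bits of $e_i$. If $j\ge d$, it depends on at most $\ell\le20j$ bits.

The integral of the monomial against the summand for $I$ thus depends on at most $g\ell+20D\le\beta r\ell$ bits of $\mathbf e$. We may therefore draw $\mathbf e$ from the distribution of Lemma 9(c), with $L=r\ell$, without changing any such integral.

We claim that now $\Psi_{\mathbf e}\ge0$ always. Since $\sum_i|e_i|\le\theta r\ell/4$, at least $r/2\ge g$ positions have $|e_i|\le\theta\ell/2$. Let $I^*$ list $g$ positions of least weight, and put $\mathbf J=\bigotimes_iJ(e_i)$.

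If all patterns in $I$ are light, as they are for $I^*$, its summand equals $\kappa^{\mathrm{wt}(I)}\mathbf J$. Otherwise $\mathrm{wt}(I)\ge\mathrm{wt}(I^*)+\theta\ell/2$, and its summand has absolute value at most $2^{sg}\kappa^{\mathrm{wt}(I)}\mathbf J$. There are at most $t^g$ sequences, so
$$\Psi_{\mathbf e}\ge\kappa^{\mathrm{wt}(I^*)}\bigl(1-t^g\,2^{sg}\,2^{-\theta\ell/2}\bigr)\mathbf J\ge0.$$
The last inequality holds for large $t$, since $g(s+\log_2t)=O(t\log t)$ and $\ell=t^3$.

The new measure is nonnegative. It has total mass 1, because the integral of the constant polynomial is unchanged. Finally, each $\Psi_{\mathbf e}$ is supported within the support of its $\mathbf J$, where all labels are 0. □

**Proposition 11.** *There are distributions $P_0$ on $\mathcal X_0$ and $P_1$ on $\mathcal X_1$ with $P_0\approx_{D'}P_1$ for some $D'=\Omega(t^4)$.*

*Proof.* Define an auxiliary distribution $Q_b$ on boards. Choose $2g$ distinct positions $u_j^v\in\{1,\dots,t\}$ uniformly, for $1\le j\le g$ and $v\in\{0,1\}$. Independently choose $x\in\{0,1\}^g$ uniformly among the strings of parity $b$. Assign labels as follows:

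- cell 0 gets $[0,u_1^{x_1}]$;
- cell $u_j^v$ gets $[j,u_{j+1}^{v\oplus x_{j+1}}]$, for $j<g$;
- cell $u_g^v$ gets $\mathrm{fin}_v$.

Independently draw these cells from the corresponding distributions $G_\lambda$, and all other cells from $\omega$.

Fix the positions. The bit $x_j$ affects only the cells of level $j-1$. A monomial of degree less than $gd$ has degree less than $d$ in one of these $g$ groups of cells. Its expectation is then independent of the corresponding bit, so it has the same average on both parity classes. Hence $Q_0\approx_{gd}Q_1$.

Under $Q_b$, the pointers form two disjoint chains. One starts at cell 0 and ends in $\mathrm{fin}_b$. The other starts at level 1 and ends in $\mathrm{fin}_{1-b}$. Conditional on the first chain, the second occupies a uniformly random sequence of $g$ of the remaining $t-g$ positions, and this sequence determines its labels.

Apply Lemma 10 to those $t-g$ cells. We obtain a distribution $P_b\approx_DQ_b$ under which only the first chain has nonzero labels. So $P_b$ is supported on $\mathcal X_b$, and we may take $D'=\min\{D,gd\}=\Omega(t^4)$. □

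**From boards to profiles.** We encode a pair of boards $(X,X')$ in a relation $R(X,X')$. For each of the two boards, take one *row argument* for every row of every cell, and $2\ell$ *column arguments* shared by that board's cells. A row argument attacks a column argument of the same board exactly when the corresponding entry is 1. This uses $O(t^3)$ arguments. Each proof below adds $O(t^3)$ more, with attacks that do not depend on the boards. So we may take $t=\Theta(m^{1/3})$.

By Proposition 11 and (O2), for some $k=\Omega(m^{4/3})$ there are $k$-equivalent profiles $\mathbf R^0$ and $\mathbf R^1$ such that every agent in $\mathbf R^b$ reports $R(X,X)$ for some $X\in\mathcal X_b$.

A rule of order $k$ returns the same outcome on both. If it is unanimous and grounded, this outcome has the form $R(Y,Y')$. In each proof, we show that preservation would imply $Y\in\mathcal X_0\cap\mathcal X_1$, which is impossible.

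### Proof of the Lower Bound in Theorem 7

For each row argument $A$, add $\bar A$ with $A\leftrightarrow\bar A$. Add two arguments *key* and *lock*, with $\mathit{key}\to\mathit{lock}$. For each column argument $B$, add arguments $\bar B,E_B,\bar E_B,Z_B,\bar Z_B$ and the following attacks, where a list stands for each of its members:
$$E_B\leftrightarrow\bar E_B,\qquad B\to\bar B,\qquad \bar E_B,\bar B\to Z_B,\qquad E_B,B\to\bar Z_B,$$
$$Z_B,\bar Z_B\to\mathit{key},\qquad \mathit{lock}\to B,\bar B,Z_B,\bar Z_B.$$

For a set $S$ of row arguments and a set $T$ of column arguments, let
$$\Delta(S,T)=S\cup\{\bar A:A\notin S\}\cup\{E_B:B\in T\}\cup\{\bar E_B:B\notin T\}.$$
This set is admissible for all boards.

*Claim.* $\Delta(S,T)$ fails to be preferred exactly when $T$ is the set of column arguments attacked by $S$.

No admissible set contains $Z_B$ or $\bar Z_B$. It would need *key* as a defender against *lock*, and these arguments attack *key*. Consequently no admissible set contains *lock*, whose only possible defenders they are.

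An admissible proper superset of $\Delta(S,T)$ must therefore contain *key*, some $B$, or some $\bar B$. In each case it contains *key*, and so it attacks all $Z_B$ and $\bar Z_B$. For $B\in T$, it must then contain $\bar B$, and defending $\bar B$ requires $S$ to attack $B$. For $B\notin T$, it must contain $B$, so $S$ does not attack $B$.

Conversely, suppose $S$ attacks exactly the columns in $T$. Adding *key*, all $\bar B$ with $B\in T$, and all $B\notin T$ to $\Delta(S,T)$ gives an admissible set. This proves the claim.

Now suppose the rule preserves preferred extensions. Given positions $i$ and $i'$, let $S$ consist of the rows of cell $i$ of the first board and the rows of cell $i'$ of the second. Let $T$ be the set of columns attacked by $S$ in $R(Y,Y')$. By the claim, $\Delta(S,T)$ is not preferred in the outcome. So, for each $b$, it is not preferred for some agent in $\mathbf R^b$.

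By the claim again, there is $X\in\mathcal X_b$ such that $X_i$ has the same reading as $Y_i$, and $X_{i'}$ has the same reading as $Y'_{i'}$. Taking $i=i'$ shows that $Y$ and $Y'$ have the same readings. Thus any two cells of $Y$ have the same labels as the corresponding cells of some board in $\mathcal X_b$. A violation of conditions (1)–(3) defining $\mathcal X_b$ involves at most two cells. Hence $Y\in\mathcal X_b$ for both values of $b$, a contradiction. □

### Proof of Theorem 4

*Circuits as frameworks.* Represent each input bit of a NOR circuit by two mutually attacking arguments, one for each truth value. Represent each gate by an argument attacked by its inputs. For any input assignment, the true arguments form a stable extension.

Conversely, given an admissible set, choose an assignment that agrees with it on the input pairs. By induction along the circuit, its members are true and the arguments it attacks are false. So, under each of the three semantics, an argument is acceptable exactly when it is true for some assignment.

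*Certifying a label.* The label of a reading can be certified in at least one of three ways:

1. More than $\theta\ell$ slots are erased. The label is 0.
2. At most $\theta\ell$ slots are erased, and a vector $w$ with $Hw=0$ agrees with the bits shown. The label is $Mw$.
3. Some combination of the rows of $H$ vanishes on the erased slots and has odd inner product with the bits shown. The label is 0.

By linear algebra, the third certificate exists exactly when no codeword agrees with the bits shown.

Each certificate can be checked with $O(\ell)$ gates. Counting has linear circuit size, and $H$ has $O(\ell)$ ones. To compute $Mw$, first add together the coordinates of $w$ whose columns in $M$ are identical. This takes $O(\ell+s2^s)=O(\ell)$ gates in total.

*The construction.* The circuit's inputs specify two positions and two labels with certificates. Make each row argument a gate that is true exactly when its cell is selected, using the first position for the first board and the second position for the second. Each column argument is then a NOR gate that is false exactly when that column of the selected cell is nonzero. The rest of the circuit thus has access to both readings.

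For each position $i$ and each $b\in\{0,1\}$, add two test gates. The gate $\mathit{Eq}_i$ is true when both selected positions are $i$ and the two readings agree. The gate $\mathit{Ok}_{i,b}$ is true when all of the following hold:

- the first position is $i$, and both certificates are valid;
- the first label is not $\mathrm{fin}_{1-b}$, and it has level 0 if $i=0$;
- if the first label is $[j,i']$, then the second position is $i'$ and the second label has level $j+1$.

All tests are false on malformed inputs. The certificate checks and the comparison of readings are shared, so the circuit has $O(t^3)$ gates.

Every agent in $\mathbf R^b$ accepts all $\mathit{Eq}_i$ and all $\mathit{Ok}_{i,b}$. If the rule preserves acceptability, all these arguments are acceptable in $R(Y,Y')$, for both values of $b$. The tests $\mathit{Eq}_i$ show that $Y$ and $Y'$ have the same readings. The tests $\mathit{Ok}_{i,b}$ then show that $Y\in\mathcal X_b$. Hence $Y\in\mathcal X_0\cap\mathcal X_1$, a contradiction. □
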